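\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\etab}{\bar\eta}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\off}{\mathsf{off}}
\newcommand{\tU}{\tilde U}

\title{Prescribing infinite $\eta$-mixing matrices:\\ a square-summability obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\eta$-mixing matrix of a random sequence records how strongly each coordinate can affect the future. Kontorovich proved that every finite, strictly upper-triangular matrix with entries in $[0,1]$, whose rows are nonincreasing to the right of the diagonal, arises in this way over a finite alphabet.

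We determine how far this extends to infinite matrices and (not necessarily stationary) processes. Over a countable alphabet it extends unchanged. If each coordinate must take finitely many values, exactly one new constraint appears: the row limits $t_i$ must all vanish, or have a last nonzero term equal to $1$, or satisfy $\sum_i t_i^2=\infty$. Every matrix meeting this constraint is realized exactly over alphabets whose sizes start at $12$ and grow arbitrarily slowly with time, and up to a factor $1-\eps$ in every entry over three letters. Two letters guarantee no constant factor, and three letters do not guarantee equality.
\end{abstract}

\section{Introduction}
\subsection{Preliminaries}

A mixing hypothesis is easier to interpret when one knows which values its coefficients can take. For the classical strong mixing conditions, constructions going back to Kesten and O'Brien \cite{KO} leave almost complete freedom in the rate of decay. The limiting values are more rigid. For instance, the $\phi$-mixing coefficients of a stationary sequence that is mixing in the ergodic-theoretic sense either tend to $0$ or all equal $1$ \cite{Br80}. See \cite{Br05} for a survey. We study both phenomena for $\eta$-mixing.

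Let $X=(X_1,X_2,\ldots)$ be a process over a countable alphabet. A \emph{history} is a finite string $y$ that occurs as an initial segment of $X$ with positive probability. Given $i<j\le n\le\infty$ and histories $yw,yw'$ of length $i$, put
\[
\eta^{(n)}_{ij}(y,w,w')=\TV{\calL(X_j^n\mid X_1^i=yw)-\calL(X_j^n\mid X_1^i=yw')},
\]
and let $\etab^{(n)}_{ij}$ be the supremum over such $y,w,w'$. For finite $n$ this is the definition of Kontorovich and Ramanan \cite[(1.1)]{KR}, including the restriction to positive probability. These coefficients and their close relatives govern the concentration inequalities of \cite{Marton,Samson,CCKR,KR}. As $n\to\infty$, $\etab^{(n)}_{ij}$ increases to $\etab^{(\infty)}_{ij}$. We drop the superscript $\infty$, set $\etab_{ij}=0$ for $i\ge j$, and call $\etab(X)=(\etab_{ij})$ the \emph{$\eta$-mixing matrix} of $X$.

Following Kontorovich \cite{K}, call a finite or infinite matrix $H=(h_{ij})$ \emph{valid} if
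\begin{itemize}
\item[(P1)] it vanishes on and below the diagonal;
\item[(P2)] its entries lie in $[0,1]$;
\item[(P3)] $h_{ij}\ge h_{i,j+1}$ whenever $j>i$.
\end{itemize}
Every $\eta$-mixing matrix is valid. The main theorem of \cite{K}, which is the closest earlier result, gives the converse for $n\times n$ matrices, using $2^{n-1}$ letters. For infinite processes, \cite{K} prescribes only the \emph{rate}
\[
R_X(n)=1+\max_{i\le n}\sum_{i<j\le n}\etab^{(n)}_{ij}.
\]
Given a nondecreasing integer-valued $r$ with $1\le r(n)\le n$, it obtains $\limsup R_X(n)/r(n)=1$ over an uncountable alphabet. It then asks whether the alphabet can be reduced and whether the limit superior can be made a limit.

\subsection{Main results}

We prescribe the whole infinite matrix. A countable alphabet always suffices (Lemma \ref{lem:countable}), so the question is what finite alphabets can do. Call a process \emph{finite-valued} if each $X_j$ takes finitely many values, where the number may depend on $j$.

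Every finite corner of a valid infinite matrix is realizable by \cite{K}, but this is not enough. Suppose that $\etab_{1j}=1/2$ for all $j>1$ and that the other rows vanish. Given $X_1$, the remaining coordinates are independent, and the distance between two product measures on the tail $\sigma$-field is $0$ or $1$. Hence $X_1$ must take infinitely many values. To make room for such a row, the later rows have to carry enough dependence of their own. We find the exact amount. In terms of the \emph{row limits} $t_i=\lim_{j\to\infty}h_{ij}$, the condition is
\begin{itemize}
\item[(P4)] one of the following holds:
\begin{itemize}
\item[(a)] $t_i=0$ for all $i$;
\item[(b)] for some $m$, we have $t_m=1$ and $t_i=0$ for all $i>m$;
\item[(c)] $\sum_i t_i^2=\infty$.
\end{itemize}
\end{itemize}
Our main result, Theorem \ref{thm:main}, says that \emph{(P1)--(P4) characterize the $\eta$-mixing matrices of finite-valued processes}. For example, if $\alpha>0$, the matrix with $h_{ij}=i^{-\alpha}$ for $j>i$ belongs to a finite-valued process if and only if $\alpha\le1/2$.

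When (P4) holds, few letters are needed. The matrix is realized exactly with at most $q_j$ values at time $j$, for any $q_j\ge12$ tending to infinity. It is realized up to a factor $1-\eps$, in all entries at once, over three letters. Theorem \ref{thm:small} shows that the latter statement is sharp in two ways: with two letters there is no uniform constant factor, and with three one cannot take $\eps=0$. We do not decide whether every matrix satisfying (P1)--(P4) has an \emph{exact} realization over one fixed finite alphabet. Stationarity is neither assumed nor obtained.

We end with two short observations on finite marginals. Every nondecreasing $r$ with $1\le r(n)\le n$ is exactly the rate of a binary process, which answers both questions of \cite{K} mentioned above (Proposition \ref{prop:rate}). In contrast, prescribing the matrices of two marginals simultaneously can force an uncountable alphabet (Proposition \ref{prop:horizons}).

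\subsection{Notation}

We write $X_i^j=(X_i,\ldots,X_j)$, $\calF_k=\sigma(X_1^k)$ and $\calT=\bigcap_j\sigma(X_j^\infty)$. Conditioning on a history $y$ is abbreviated to $\PP(\cdot\mid y)$. Matrix inequalities are entrywise, and $\vee$ denotes the maximum of bits. A \emph{$p$-bit} equals $1$ with probability $p$ and $0$ otherwise.

For probability measures, $\TV{P-Q}=\sup_A|P(A)-Q(A)|=\frac12\Vert P-Q\Vert_1$. Besides the coupling inequality, we use the fact that for any probability measure $N$,
\begin{equation}\label{eq:overlap}
P\ge(1-h)N\ \text{ and }\ Q\ge(1-h)N\quad\Longrightarrow\quad\TV{P-Q}\le h.
\end{equation}
Row $i$ of a valid infinite matrix, or the index $i$ itself, is \emph{persistent} if $t_i>0$ and \emph{transient} otherwise. Its set of \emph{drops} is $D_i=\{r>i:h_{ir}>h_{i,r+1}\}$.

\section{Constructions and proofs}

With infinitely many letters, each entry of a row can be assigned its own letter. The rows are then combined as in the parallel products of \cite{K}.

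\begin{lem}\label{lem:countable}
Every valid infinite matrix is the $\eta$-mixing matrix of a process over a countable alphabet.
\end{lem}
\begin{proof}
Take independent variables $T_i$ with full support on $\{i,i+1,\ldots\}$ and $h_{ir}$-bits $B_{ir}$. Put $Y_{ir}=\ind{T_i=r}B_{ir}$ and $X_r=(T_r,(Y_{ir})_{i<r})$. Given a history $yw$ of length $i<j$, the sequence $(Y_{ir})_{r\ge j}$ is independent of the rest of $X_j^\infty$, and the law of the rest does not depend on $w$. This sequence vanishes with probability at least $1-h_{ij}$, so $\etab_{ij}\le h_{ij}$ by \eqref{eq:overlap}. Comparing $T_i=j$ with $T_i=i$ gives equality.
\end{proof}

With finitely many letters, one pair of histories must account for infinitely many entries of a row. This leads to the obstruction. As in \cite{KR}, we use the mixing coefficients to bound the increments of a Doob martingale.

\begin{lem}\label{lem:necessary}
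The $\eta$-mixing matrix of a finite-valued process satisfies (P4).
\end{lem}
\begin{proof}
The distance between two probability measures on $\sigma(X_j^\infty)$ decreases to their distance on $\calT$. This follows from the reverse martingale theorem, applied to their densities with respect to their average. Since $\etab_{ij}$ is a maximum over a finite set that does not depend on $j$, the row limits satisfy
\begin{equation}\label{eq:tail}
t_i=\max_{y,w,w'}\ \sup_{A\in\calT}\ \bigl|\PP(A\mid yw)-\PP(A\mid yw')\bigr|.
\end{equation}
Assume that (c) fails, and choose $K$ with $\sum_{l>K}t_l^2<1/2$.

Fix $A\in\calT$ and let $M_k=\PP(A\mid\calF_k)$, which converges to $\mathbf 1_A$ almost surely and in $L^2$. By \eqref{eq:tail}, given $\calF_{l-1}$ the variable $M_l$ lies in an interval of length $t_l$. Thus $|M_l-M_{l-1}|\le t_l$, and the conditional variance of $M_l$ is at most $t_l^2/4$. For $k\ge K$, orthogonality of the increments gives
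\[
\tfrac14-\bigl(M_k-\tfrac12\bigr)^2=M_k(1-M_k)=\EE\bigl[(\mathbf 1_A-M_k)^2\mid\calF_k\bigr]\le\tfrac14\sum_{l>k}t_l^2<\tfrac18 .
\]
From time $K$ on, the martingale therefore avoids the closed interval of length $1/\sqrt2$ centered at $1/2$. Its steps are shorter than $1/\sqrt2$, so it never crosses that interval. It follows that $A=\{M_K>1/2\}$ almost surely.

Every tail event thus belongs to $\calF_K$ up to a null set, and \eqref{eq:tail} gives $t_l=0$ for $l>K$. If (a) fails, let $m$ be the last index with $t_m>0$. For every $A\in\calT$ the martingale is constant from time $m$ on, so $M_m=\mathbf 1_A\in\{0,1\}$. By \eqref{eq:tail}, $t_m\in\{0,1\}$. Hence $t_m=1$, which is (b).
\end{proof}

Our two converse constructions share a common scheme. Each row has a rarely used switch. When the switch is set, the row may write ones at its drops. A persistent row also chooses a hidden bit, which the later coordinates disclose without exceeding their own row limits.

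Fix $H$ satisfying (P1)--(P4). We use the following variables, all independent.
\begin{itemize}
\item \emph{Switches} $U_i$, each with finitely many possible values, including $\off$ and $1$. Write $\lambda_i=\PP(U_i\ne\off)\in(0,1)$ and $\sigma_i=\sum_{l>i}\lambda_l$.
\item A $t_i$-bit $\theta_i$ for each $i$, and a uniform variable $\xi_r\in[0,1]$ for each $r$.
\item A $p_{ir}$-bit $B_{ir}$ for each $i<r$, where $p_{ir}=0$ for $r\notin D_i$.
\end{itemize}
We always require $\sigma_i\le1/2$, and $\sigma_i\le t_i$ for persistent $i$. Further bounds will be added later. Any family of requirements $\sigma_i\le s_i$ with $s_i>0$ is met by $\lambda_l=2^{-l}\min\{1,s_1,\ldots,s_{l-1}\}$.

The \emph{standard choice} for row $i$ is $p_{ir}=(h_{ir}-h_{i,r+1})/(1-h_{i,r+1})$ for $r\in D_i$. It satisfies $1-h_{ir}=(1-p_{ir})(1-h_{i,r+1})$ for all $r>i$, and so
\begin{equation}\label{eq:standard}
\PP(\theta_i=0,\ B_{ir}=0\text{ for all }r\ge j)=(1-t_i)\prod_{r\ge j}(1-p_{ir})=1-h_{ij}.
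\end{equation}
With this choice, $B_{ir}=1$ for only finitely many $r$, almost surely. Indeed, if $t_i<1$ the product tends to $1$ as $j\to\infty$, and if $t_i=1$ then $D_i$ is empty. Persistent rows always use the standard choice.

Let $\tau$ be the first persistent $i$ with $U_i\ne\off$, or $\infty$ if there is none. Switches after $\tau$ are ignored: put $\tU_i=U_i$ for $i\le\tau$ and $\tU_i=\off$ for $i>\tau$. The \emph{hidden bit} is $\theta=\theta_\tau$ if $\tau<\infty$ and $U_\tau=1$, and $\theta=0$ otherwise. Given $\gamma\in(0,1/4]$, define the \emph{carrier} $C=(C_r)$ by
\[
C_r=\begin{cases}
0&\text{in case (a)},\\
\theta\,\ind{r>\tau,\ r\ge m}&\text{in case (b)},\\
\mathbf 1\bigl\{\xi_r\le\gamma\,(1+t_r\,\theta\,\ind{r>\tau})\bigr\}&\text{in case (c)}.
\end{cases}
\]
The choice in case (c) is modeled on Kakutani's criterion for the singularity of product measures \cite{Kak}. We say that $X$ \emph{follows the scheme} if
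\begin{itemize}
\item[(S1)] $X_r=f_r(\tU_1^r,(B_{kr})_{k<r},C_r)$ for a function $f_r$ that ignores $B_{kr}$ unless $\tU_k=1$;
\item[(S2)] $X_1^r$ determines $\tU_1^r$, and in case (b) it also determines $C_r$;
\item[(S3)] if $k<r$, $B_{kr}=0$ and $\tU_{k+1}=\cdots=\tU_r=\off$, then replacing $\tU_k$ by $\off$ leaves the value of $f_r$ unchanged.
\end{itemize}
By (S2), a history of length $i-1$ determines whether $\tau<i$.

\begin{lem}\label{lem:scheme}
Let $X$ follow the scheme, let $i<j$, and let $yw,yw'$ be histories of length $i$.
\begin{enumerate}
\item[(1)] If $\tau<i$ on $y$, then $\eta_{ij}(y,w,w')\le t_i\le h_{ij}$.
\item[(2)] If $\tau\ge i$ on $y$, then $\calL(X_j^\infty\mid yw)=\calL(X_j^\infty\mid U_1^i=u)$, where $u$ is the string of switches determined by $yw$.
\item[(3)] If $i$ is persistent, then $\etab_{ij}\le h_{ij}$.
\item[(4)] There is a Borel set $\Theta$ of binary sequences, invariant under changing finitely many terms, such that $\ind{C\in\Theta}=\theta$ almost surely.
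\end{enumerate}
\end{lem}
\begin{proof}
(1) Here $y$ determines $U_1^\tau$, and hence all of $\tU$. Given these switches and $\theta$, the coordinates of $X$ are independent by (S1). Therefore
\[
\calL(X_j^\infty\mid yw)=M_wP_1+(1-M_w)P_0,\qquad M_w=\PP(\theta=1\mid yw),
\]
where $P_0$ and $P_1$ do not depend on $w$. It suffices to show that $|M_w-M_{w'}|\le t_i$. Case (a) does not arise, since $\tau=\infty$ there.

Consider case (b). If $i<m$, then $C_i=0$ and $X_i$ gives no information about $\theta$, so $M_w=M_{w'}$. If $i=m$, then $t_i=1$. If $i>m$, then $y$ already determines $\theta$, because $\theta=C_m$ when $\tau<m$ and $\theta=\ind{U_m=1}$ when $\tau=m$.

In case (c), we may assume $0<\PP(\theta=1\mid y)<1$. The likelihood ratio of $\theta=1$ against $\theta=0$ is $1+t_i$ at $C_i=1$, and $1-\gamma t_i/(1-\gamma)\ge1-t_i/3$ at $C_i=0$. Since $X_i$ is a function of $C_i$ and independent noise, its likelihood ratio also lies in $[1-t_i/3,1+t_i]$. The log-odds of $M_w$ and $M_{w'}$ thus differ by at most
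\[
\log(1+t_i)-\log(1-t_i/3)\le2t_i.
\]
A probability is a $\frac14$-Lipschitz function of its log-odds, which proves the claim.

(2) When $\tau\ge i$, the bits $C_1^i$ are functions of $\xi_1^i$. So $\{X_1^i=yw\}$ is the intersection of $\{U_1^i=u\}$ with an event determined by the $B_{kr}$ and $\xi_r$ with $r\le i$. These variables do not enter $X_j^\infty$.

(3) By (1) we may assume $\tau\ge i$ on $y$, and then (2) applies. Let $N$ be the law of $X_j^\infty$ when $U_1^{i-1}$ is as in $y$ and $U_l=\off$ for all $l\ge i$. If $U_i=\off$, all later switches are off with probability at least $1-\sigma_i\ge1-h_{ij}$, and given this event the law is $N$. If $U_i\ne\off$, then $\tau=i$. The event in \eqref{eq:standard} has probability $1-h_{ij}$, and given this event the law is again $N$, by (S1) and (S3). Now apply \eqref{eq:overlap}.

(4) In cases (a) and (b), let $\Theta$ consist of the sequences with infinitely many ones. In case (c), put $v_n=\sum_{r\le n}t_r^2$ and, for $v_n>0$,
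\[
Z_n=\frac1{\gamma v_n}\sum_{r\le n}t_r(C_r-\gamma).
\]
Given the switches and $\theta$, the mean of $Z_n$ tends to $\theta$ and its variance is at most $1/(\gamma^2v_n)$. Choose $n_k$ with $v_{n_k}\ge2^k$. By Chebyshev's inequality and the Borel--Cantelli lemma, $Z_{n_k}\to\theta$ almost surely. Let $\Theta$ be the set of sequences for which $Z_{n_k}\to1$. It has the required invariance because $v_n\to\infty$.
\end{proof}

The first application of the scheme puts the carrier and all the rows on the same three letters.

\begin{lem}\label{lem:three}
If $H$ satisfies (P1)--(P4) and $0<\eps<1$, there is a process over $\{0,1,*\}$ with $(1-\eps)H\le\etab(X)\le H$.
\end{lem}
\begin{proof}
Let $\delta=\eps/4$ and $\rho=1-\delta$. Round each positive entry of $H$ down to the nearest of $1,\rho,\rho^2,\ldots$. This loses at most a factor $\rho$ and fixes $0$ and $1$, so it preserves (P1)--(P4). We now write $H$ for the rounded matrix. It suffices to achieve $(1-3\delta)H\le\etab(X)\le H$.

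Choose $L$ with $\rho^L\le\delta$, and then $\gamma\in(0,1/4]$ with $(1-\gamma)^L\ge\rho$. Let the switches take values in $\{\off,1\}$, with $\sigma_i\le\delta$ for all $i$ and $\sigma_i\le\delta t_i$ for persistent $i$. Use the standard choice in every row. Put $X_r=*$ if $\tU_r=1$, and in case (b) also if $C_r=1$. Otherwise put
\[
X_r=C_r\vee\bigvee_{k<r:\ \tU_k=1}B_{kr}.
\]
Properties (S1) and (S3) are immediate. For (S2), note that $\tau$ is the first persistent index carrying a star. Up to time $\tau$ the stars mark the switches that are on, and in case (b) the later stars mark the ones of the carrier.

\emph{Upper bound.} By Lemma \ref{lem:scheme}, it remains to treat a transient $i$ and a history with $\tau\ge i$. Couple the continuations for $U_i=\off$ and $U_i=1$ by giving all other variables the same values. Since $i$ is transient, they have the same $\tau$, $\theta$ and $C$. They agree from time $j$ on unless $B_{ir}=1$ for some $r\ge j$, which has probability $h_{ij}$ by \eqref{eq:standard}.

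\emph{Lower bound.} Fix $i<j$ and a history of length $i-1$ in which all switches are off. Let $I$ consist of the first $L$ elements of $D_i\cap[j,\infty)$, or of all of them if there are fewer. If some element is left over, then \eqref{eq:standard} and the rounding give
\[
\PP(B_{ir}=1\text{ for some }r>\max I)\le h_{i,1+\max I}\le\rho^Lh_{ij}\le\delta h_{ij}.
\]
In either case, by \eqref{eq:standard} again, the event
\[
G=\{\theta_i=1\}\cup\{B_{ir}=1\text{ for some }r\in I\}
\]
has probability at least $\rho h_{ij}$. Let $\kappa$ be the probability that the carrier vanishes on $I$ given $\theta=0$. It equals $(1-\gamma)^{|I|}$ in case (c) and $1$ otherwise, so $\kappa\ge\rho$. Let $A=\{X_r=1\text{ for some }r\in I\}$.

Suppose that $i$ is transient, so that $\theta_i=0$. In the coupling above, turning on $U_i$ can only change zeros into ones after time $i$, so it cannot destroy $A$. It creates $A$ if all later switches are off, the carrier vanishes on $I$, and $G$ occurs. Hence
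\[
\etab_{ij}\ge(1-\sigma_i)\,\kappa\,\PP(G)\ge\rho^3h_{ij}\ge(1-3\delta)h_{ij}.
\]

Suppose that $i$ is persistent. Let $A'$ be the event that $A$ fails and $(\ind{X_r\ne0})_r\notin\Theta$. It is determined by $X_j^\infty$. If $U_i=1$, then $\ind{X_r\ne0}=B_{ir}\vee C_r$ for $r>i$, and this equals $C_r$ for all large $r$. By Lemma \ref{lem:scheme}(4), $A'$ then has probability $\kappa(1-\PP(G))$. If all switches are off forever, $A'$ has probability $\kappa$. Given $U_i=\off$, its probability is therefore at least $(1-\sigma_i)\kappa$. Thus
\[
\etab_{ij}\ge\kappa\,\PP(G)-\sigma_i\ge(\rho^2-\delta)h_{ij}\ge(1-3\delta)h_{ij}.\qedhere
\]
\end{proof}

The loss in this construction comes from rounding and from interference among the rows and the carrier. To remove it we give the carrier a bit of its own, and we give each row a private bit from some late time onward. Until then the rows share one bit, and we compensate exactly for their interference.

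\begin{lem}\label{lem:exact}
Let $H$ satisfy (P1)--(P4), and let $q_r\ge12$ be integers tending to infinity. Then $H=\etab(X)$ for a process in which $X_r$ takes at most $q_r$ values.
\end{lem}
\begin{proof}
Choose $J_i>i$ so that $q_r\ge12\cdot2^i$ for all $r\ge J_i$, and let $S_i=\{r\in D_i:r<J_i\}$. Take $\gamma=1/4$. Let the switches take values in $\{\off,0,1\}$, with $0$ and $1$ equally likely. Since $S_i$ is finite, we may require
\begin{equation}\label{eq:rare}
\sigma_i\le h_{ir}-h_{i,r+1}\qquad(r\in S_i).
\end{equation}
For $i<r$, define a random map on $\{0,1\}$ by
\[
F_{ir}(v)=\begin{cases}
0&\text{if }r\in S_i\text{ and }\tU_i=0,\\
v\vee B_{ir}&\text{if }r\in S_i\text{ and }\tU_i=1,\\
v&\text{otherwise}.
\end{cases}
\]
The shared bit is $V_r=F_{1r}\circ\cdots\circ F_{r-1,r}(0)$, where an empty composition is the identity. The private bits are $Y_{ir}=\ind{\tU_i=1}B_{ir}$ for $r\ge J_i$. Set
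\[
X_r=\bigl(\tU_r,\ C_r,\ V_r,\ (Y_{ir})_{i:\,J_i\le r}\bigr).
\]
This takes at most $q_r$ values, and (S1)--(S3) hold by inspection.

\emph{Choice of $p_{ir}$ for transient rows.} Let $W_{ir}=F_{i+1,r}\circ\cdots\circ F_{r-1,r}(0)$ be the input that row $i$ receives from the later rows. For transient $i$ and $j>i$, put
\[
g_{ij}=\PP(W_{ir}=0\text{ for all }r\in S_i\text{ with }r\ge j\mid\tau>i),\qquad a_{ij}=\frac{1-h_{ij}}{g_{ij}}.
\]
Whatever the array $p=(p_{lr})$ is, we have $1-\sigma_i\le g_{ij}\le1$, and $g_{ij}$ is a polynomial in finitely many entries of $p$. Moreover, $g_{ij}=g_{i,j+1}$ for $j\notin S_i$, and $g_{ij}=1$ for $j\ge J_i$. For $j\in S_i$, \eqref{eq:rare} yields
\[
a_{ij}\le\frac{1-h_{ij}}{1-\sigma_i}\le1-h_{i,j+1}\le a_{i,j+1}.
\]
So $a_{ij}$ is nondecreasing in $j$, tends to $1$, and equals $a_{i,j+1}$ for $j\notin D_i$. For $r\in D_i$ we have $h_{i,r+1}<1$, and we can define
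\[
\Phi(p)_{ir}=1-a_{ir}/a_{i,r+1}\in[0,1].
\]
This is a continuous self-map of the product of copies of $[0,1]$ indexed by the pairs $(i,r)$ with $i$ transient and $r\in D_i$. By the Schauder--Tychonoff theorem it has a fixed point, which we take as $p$. Then $a_{ir}=(1-p_{ir})a_{i,r+1}$ for all $r>i$, and telescoping gives
\begin{equation}\label{eq:compensate}
g_{ij}\prod_{r\ge j}(1-p_{ir})=1-h_{ij}\qquad(i\text{ transient},\ j>i).
\end{equation}

\emph{Upper bound.} By Lemma \ref{lem:scheme}, we again need only consider a transient $i$ and a history with $\tau\ge i$. Couple the continuations for the three values of $U_i$ by giving all other variables the same values. Here $\tau>i$, so the $W_{ir}$ depend only on the variables of rows after $i$. By \eqref{eq:compensate}, the event
\[
G=\{B_{ir}=0\text{ for all }r\ge j\}\cap\{W_{ir}=0\text{ for all }r\in S_i\text{ with }r\ge j\}
\]
has probability $1-h_{ij}$. The switch $U_i$ can affect $X_j^\infty$ only through the maps $F_{ir}$ and the bits $Y_{ir}$ with $r\ge j$. On $G$ these bits vanish and $F_{ir}(W_{ir})=W_{ir}$, whatever $U_i$ is. The three continuations thus agree from time $j$ on, and $\etab_{ij}\le h_{ij}$.

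\emph{Lower bound.} Take a history of length $i-1$ in which all switches are off, so that $V_r=F_{ir}(W_{ir})$ for $r>i$. Let
\[
A=\{V_r=1\text{ for some }r\in S_i\text{ with }r\ge j\}\cup\{Y_{ir}=1\text{ for some }r\ge\max(j,J_i)\}.
\]
If $U_i=0$, then $A$ cannot occur. If $i$ is transient and $U_i=1$, then $A$ is almost surely the complement of $G$, and it has probability $h_{ij}$.

If $i$ is persistent, use the event $A\cup\{C\in\Theta\}$, which is also determined by $X_j^\infty$. When $U_i=0$ we have $\theta=0$, so this event has probability $0$. When $U_i=1$, all $W_{ir}$ vanish and $\theta=\theta_i$. The event is then almost surely the complement of the one in \eqref{eq:standard}, and it has probability $h_{ij}$. In both cases $\etab_{ij}\ge h_{ij}$.
\end{proof}

The characterization now follows.

\begin{thm}\label{thm:main}
For a valid infinite matrix $H$, the following are equivalent.
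\begin{enumerate}
\item[(i)] $H=\etab(X)$ for a process each of whose coordinates takes finitely many values.
\item[(ii)] $H$ satisfies (P4).
\item[(iii)] For every sequence of integers $q_j\ge12$ tending to infinity, $H=\etab(X)$ for a process in which $X_j$ takes at most $q_j$ values.
\item[(iv)] For every $\eps\in(0,1)$, some process over three letters satisfies $(1-\eps)H\le\etab(X)\le H$.
\item[(v)] For some $c>0$, some finite-valued process satisfies $cH\le\etab(X)\le H$.
\end{enumerate}
When these conditions fail, $H$ is still realized over a countably infinite alphabet.
\end{thm}
\begin{proof}
Lemmas \ref{lem:exact} and \ref{lem:three} show that (ii) implies (iii) and (iv). Clearly (iii) implies (i), and each of (i) and (iv) implies (v). Under (v), the row limits $t_i'$ of $\etab(X)$ satisfy $ct_i\le t_i'\le t_i$. By Lemma \ref{lem:necessary} they satisfy one of (a), (b) and (c), and each of these passes to $(t_i)$. This gives (ii). The last assertion is Lemma \ref{lem:countable}.
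\end{proof}

\begin{rem}
If every row is eventually constant, we may choose each $J_i$ beyond the last drop of row $i$. The private bits then vanish. For such matrices, (P4) is therefore equivalent to exact realization over $12$ letters. In particular, the sequences in $[0,1]$ described by (P4) are exactly the sequences of row limits of processes over a fixed finite alphabet. Can the $q_j$ in (iii) be kept bounded for every matrix satisfying (P1)--(P4)?
\end{rem}

Next we show that part (iv) cannot be improved. For $a,b\in(0,1]$, let $H(a,b)$ be the infinite matrix whose only nonzero entries are
\[
h_{12}=a,\qquad h_{2r}=b^r\quad(3\le r\le7).
\]
It satisfies (P1)--(P4). The binary case below uses the classical fact that three informative coordinates identify a mixture of two product measures (see \cite{AMR}). We include the short moment calculation.

\begin{thm}\label{thm:small}
\begin{enumerate}
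\item[(1)] If $0<b<c<1$ and $0<a<cb^3/2$, no binary process satisfies $cH(a,b)\le\etab(X)\le H(a,b)$.
\item[(2)] No process over three letters has $\etab(X)=H(1,1/2)$.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that such a process exists. In both parts, $\etab(X)$ vanishes wherever $H(a,b)$ does. Since $\etab_{i8}=0$ for $i\le7$, the sequence $X_8^\infty$ is independent of $X_1^7$ and may be discarded. Since $\etab_{13}=0$, the law $\nu$ of $X_3^7$ is unaffected by conditioning on $X_1$. Since all rows after the second vanish, each law $\nu_{wv}=\calL(X_3^7\mid X_1=w,X_2=v)$ is a product measure.

Call $r\in\{3,\ldots,7\}$ \emph{active for $w$} if the law of $X_r$ under $\nu_{wv}$ depends on $v$. If $r$ is active for no $w$, the product structure gives $\etab_{2r}=\etab_{2,r+1}$. Our assumptions force $\etab_{2r}>\etab_{2,r+1}$, so each of the five indices is active for some $w$.

(1) Take the alphabet to be $\{0,1\}$. Since $\etab_{12}>0$, both values $w,w'$ of $X_1$ occur. One of them, say $w$, has at least three active indices. Put
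\[
\alpha=\PP(X_2=1\mid w),\qquad u_r=\sqrt{\alpha(1-\alpha)}\,\bigl(\nu_{w1}(X_r=1)-\nu_{w0}(X_r=1)\bigr).
\]
Define $\alpha'$ and $u'$ likewise for $w'$, with $u'=0$ if $\alpha'\in\{0,1\}$. For $r\ne s$,
\[
u_ru_s=\operatorname{Cov}_\nu(X_r,X_s)=u'_ru'_s.
\]
As $u$ has three nonzero entries, this implies $u'=\pm u$. Exchanging the two values of $X_2$ under $w'$ reverses the sign of $u'$. Make this exchange if necessary, so that $u'=u$. For three distinct indices $r,s,k$ active for $w$, the joint central moment of $X_r,X_s,X_k$ under $\nu$ equals
\[
u_ru_su_k\,\frac{1-2\alpha}{\sqrt{\alpha(1-\alpha)}},
\]
and it equals the same expression with $\alpha'$. The fraction is strictly decreasing in $\alpha$, so $\alpha'=\alpha$. Now $\alpha$, $u$ and the means under $\nu$ determine both product components. Hence the original laws of $X_2^7$ given $w$ and given $w'$ are either equal or related by exchanging the values of $X_2$.

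Equality is excluded by $\etab_{12}>0$. Writing $\psi=\alpha\nu_{w1}-(1-\alpha)\nu_{w0}$, we therefore have $\etab_{12}=\Vert\psi\Vert_1\ge|2\alpha-1|$. The identity
\[
\nu_{w1}-\nu_{w0}=2\psi-(2\alpha-1)(\nu_{w1}+\nu_{w0})
\]
gives $\etab_{23}=\frac12\Vert\nu_{w1}-\nu_{w0}\Vert_1\le2\etab_{12}$. Thus $cb^3\le2a$, a contradiction.

(2) For each $w$, the law $\nu$ is an average of the $\nu_{wv}$. Every $\nu_{wv}$ is thus within $\etab_{23}=1/8$ of $\nu$, and no two of these laws are mutually singular. Since $\etab_{12}=1$, there are values $w_1,w_2$ of $X_1$ under which the laws of $X_2^7$ are mutually singular. The corresponding supports of $X_2$ must then be disjoint. With only three letters, one support is a single point, and so $\nu$ is a product measure.

Now fix any $w$, and let $k_w$ be the number of possible values of $X_2$ given $w$. For each active $r$, choose a letter $x_r$ such that the function
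\[
e_r(v)=\nu_{wv}(X_r=x_r)-\nu(X_r=x_r)
\]
is not identically zero. Under $\calL(X_2\mid w)$ these functions have mean zero. They are also pairwise orthogonal: the inner product of $e_r$ and $e_s$ is the covariance of $\ind{X_r=x_r}$ and $\ind{X_s=x_s}$ under $\nu$. So at most $k_w-1$ indices are active for $w$. Since $k_{w_1}+k_{w_2}\le3$, the values $w_1,w_2$ together account for at most one active index. A third value of $X_1$ accounts for at most two. This is fewer than the five required.
\end{proof}

We now turn to the matrices of the finite marginals. If only their rate is prescribed, two letters are enough and there is no error.

\begin{prop}\label{prop:rate}
Let $r:\mathbb N\to\mathbb R$ be nondecreasing, with $1\le r(n)\le n$. Some binary process has $R_X(n)=r(n)$ for all $n$.
\end{prop}
\begin{proof}
Let $X_1$ be a fair bit, so that $R_X(1)=1=r(1)$. Having constructed $X_1^{n-1}$, let $X_n$ be $X_1$ times a new independent $s$-bit. The histories of length less than $n$ do not depend on $s$, and the conditional laws given them are affine in $s$. Hence $R_X(n)$ is continuous in $s$. At $s=0$ the new coordinate is constant, and $R_X(n)=r(n-1)\le r(n)$. At $s=1$ we have $\etab^{(n)}_{1j}=1$ for $1<j\le n$, and $R_X(n)=n\ge r(n)$. Some intermediate $s$ gives $R_X(n)=r(n)$.
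\end{proof}

Prescribing the marginals' matrices themselves is much more demanding, even for the first three coordinates.

\begin{prop}\label{prop:horizons}
Let $X$ be a process over a countable alphabet with $\etab^{(2)}_{12}=\etab^{(3)}_{13}=0$, and let $\pi$ be the law of $X_2$. Then
\begin{equation}\label{eq:horizons}
\etab^{(3)}_{12}\le2\Bigl(1-\sum_v\pi(v)^2\Bigr)\,\etab^{(3)}_{23}.
\end{equation}
For every integer $q\ge2$, some pair $(\etab^{(2)},\etab^{(3)})$ is realizable over $2q$ letters but not over fewer than $q$. Some pair is realizable over an uncountable alphabet but over no countable one.
\end{prop}
\begin{proof}
Each of $X_2$ and $X_3$ is independent of $X_1$. Let $\nu=\calL(X_3)$ and $\nu_{wv}=\calL(X_3\mid wv)$. Since $\nu=\sum_v\pi(v)\nu_{wv}$ for every $w$, we have $\TV{\nu_{wv}-\nu}\le(1-\pi(v))\,\etab^{(3)}_{23}$. Inequality \eqref{eq:horizons} now follows from the triangle inequality and the formula
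\[
\etab^{(3)}_{12}=\sup_{w,w'}\sum_v\pi(v)\TV{\nu_{wv}-\nu_{w'v}}.
\]
For the examples, take fair bits $X_1,\zeta$ and uniform variables $X_2,Z$ on a $q$-point set $S$, all independent. Put $X_3=(\zeta,X_2)$ if $\zeta=X_1$, and $X_3=(\zeta,Z)$ otherwise. Then $\nu_{wv}$ has mass $1/2$ at $(w,v)$, and its remaining mass is uniform on $\{1-w\}\times S$. Therefore
\[
\etab^{(2)}_{12}=\etab^{(3)}_{13}=0,\qquad\etab^{(3)}_{23}=\tfrac12,\qquad\etab^{(3)}_{12}=1-\tfrac1q .
\]
By \eqref{eq:horizons}, any realization of these values has $\sum_v\pi(v)^2\le1/q$, which needs at least $q$ letters. With $S=[0,1]$ and the conditional laws given by the same formula, the last value becomes $1$. A countable realization would then have $\sum_v\pi(v)^2=0$, which is impossible.
\end{proof}

\begin{rem}
Inequality \eqref{eq:horizons} shows that validity and monotonicity in $n$ do not characterize the sequences $(\etab^{(n)})_{n\ge1}$, even over countable alphabets. Which further constraints do?
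\end{rem}

\end{document}
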